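\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\bmdefine{\Bx}{x}
\bmdefine{\By}{y}
\bmdefine{\Bz}{z}
\bmdefine{\Bu}{u}
\bmdefine{\Bv}{v}
\bmdefine{\Bw}{w}

\title{Markov Degrees of the Common Diagonal Effect Model
for Pairwise Agreement of Many Raters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two raters classify the same subjects, their tendency to agree can
be described by one parameter shared by the diagonal cells. Hara,
Takemura and Yoshida showed that this model has a Markov basis of degree
at most four, and raised the problem of higher dimensional tables. We
consider $k$ raters and $q$ categories, with one parameter for the
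number of agreeing pairs of raters. The degree of the moves needed to
connect all fibers turns out to have three different growth rates as
$k\to\infty$. For $q=2$ it lies between constant multiples of $\sqrt k$
and $k$. For each fixed $q\ge 3$ it is $2^{k^{1+o(1)}}$. For $q\ge 2^k$
it is $2^{2^{k+O(\log k)}}$. The last two lower bounds come from
explicit indispensable moves, in fibers where some margins are zero. The
doubly exponential upper bound holds for every number of categories.
\end{abstract}

\section{Introduction}

In this paper we study how far the Markov basis of \citet{HTY} for the
common diagonal effect model can be extended to more than two raters.
In their {\em diagonal sum problem} one fixes the two margins of a
two-way table and the sum of its diagonal cells. They listed six types
of moves, of degree at most four, which connect every fiber for any
number of categories. In their concluding remarks they left the
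extension to higher dimensional tables open.

For two raters the diagonal sum counts agreements. For $k$ raters the
usual count is the number of agreeing pairs of raters, summed over the
subjects. The kappa coefficients of \citet{fleiss} and \citet{conger}
are based on it. Together with the one-way margins it is the sufficient
statistic of a log-linear agreement model of the kind introduced by
\citet{tanner-young}. A conditional test of this model by the method of
\citet{DS} requires a Markov basis. We write $d(k,q)$ for the least
degree of a Markov basis when there are $q$ categories.

The known bounds for closely related problems are small. If only the
margins are fixed, moves of degree two suffice for all $k$ and $q$; see
\citet{rapallo}, who uses them to maximize kappa. If the number of
agreements is fixed at zero, we get the Birkhoff model, for which
\citet{YOT} proved that degree three suffices for all $k$ and $q$. The
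finiteness theorem of \citet[Corollary 1.2]{DEKL} implies that
$\sup_q d(k,q)$ is finite for each $k$. Its proof uses
well-partial-orders and gives no explicit bound. Other work treats block
effects in two-way tables \citep{ogawa-takemura}, the holes of the
two-way diagonal sum problem \citep{KLRY}, and the geometry of agreement
models for several raters \citep{bocci-rapallo}. Moves of large degree
are known for hierarchical models \citep{develin-sullivant,GMS,DLO}, but
there the number of interaction parameters grows with the table.

We show that the single agreement parameter already forces large moves,
and we determine how large. With two categories $d(k,2)$ is unbounded but
at most linear in $k$. With three categories it is at least exponential
in $k$. With arbitrarily many categories it is doubly exponential:
\[
c\,\frac{2^k}{\sqrt k}\ \le\ \log_2\,\sup_q d(k,q)\ \le\ C\,2^k k^4\log k
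\qquad (k\ge 38),
\]
where $c,C>0$ are absolute constants. Thus the bound four of \citet{HTY}
has an analogue, independent of the number of categories, for every
number of raters, and this analogue is necessarily doubly exponential.
In particular, any general degree bound in the theorem of \citet{DEKL}
has to be at least doubly exponential in the number of indices of a
variable. Our lower bounds concern the worst fiber, and for $q\ge3$ the
fibers we construct have some zero margins.

Section \ref{sec:model} defines the model, and Section \ref{sec:prelim}
collects the facts on Markov bases that we use. In Section
\ref{sec:lower} we construct indispensable moves of large degree. Upper
bounds are proved in Section \ref{sec:upper}, and two categories are
treated in Section \ref{sec:two}. Section \ref{sec:examples} gives two
numerical examples, and Section \ref{sec:remarks} discusses an extension
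and the remaining gaps.

\section{The common diagonal effect model for $k$ raters}
\label{sec:model}

Let $k,q\ge2$ and write $[k]=\{1,\dots,k\}$. Each of $k$ raters assigns
each of $N$ subjects to one of $q$ categories. The ratings of a subject
form a cell $\Bw=(w_1,\dots,w_k)\in[q]^k$, and the data form a table
$\Bx=\{x(\Bw)\}$. We often regard $\Bx$ as a multiset of $N$ cells,
which we call its subjects.

Let $n_c(\Bw)$ be the number of raters who choose $c$. The number of
agreeing pairs is
\[
s(\Bw)=\sum_{a<b}\delta_{w_aw_b}=\sum_{c=1}^q\binom{n_c(\Bw)}2 .
\]
We consider the model
\begin{equation}\label{eq:model}
\log p(\Bw)=\mu+\sum_{a=1}^k\alpha_a(w_a)+\gamma\, s(\Bw).
\end{equation}
For $k=2$ this is the model of \citet{HTY}. The sufficient statistic
consists of the one-way margins and the total agreement,
\[
x_a(c)=\sum_{\Bw:\,w_a=c}x(\Bw)\quad(a\in[k],\ c\in[q]),
\qquad x_S=\sum_{\Bw}s(\Bw)x(\Bw).
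\]
We denote it by $A\Bx$. Note that $x_S$ is the total of the diagonal
sums of all two-way marginal tables. Given the margins, fixing $x_S$
amounts to fixing the kappa of Fleiss or of Conger, whenever these are
defined.

\section{Preliminaries on Markov bases}
\label{sec:prelim}

A {\em fiber} is the set of tables with a given value of $A\Bx$. A
{\em move} is an integer array $\Bz$ with $A\Bz=0$. Its positive and
negative parts $\Bz^+,\Bz^-$ have the same total, called the
{\em degree} of $\Bz$. A {\em Markov basis} is a finite set of moves
whose additions and subtractions connect every fiber. The {\em Markov
degree} $d(k,q)$ is the least $D$ such that the moves of degree at most
$D$ form a Markov basis. A move is {\em indispensable} if, up to sign,
it lies in every Markov basis.

For lower bounds we restrict the model to faces. This is a standard
device \citep{OHH,GMS}. Call a set $F$ of cells {\em closed} if, whenever
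a table is supported on $F$, so is every table in its fiber. A
{\em model function} is a function of the form
$g(\Bw)=\gamma s(\Bw)+\sum_a f_a(w_a)$. Constants are model functions.

\begin{lemma}\label{lem:closed}
{\rm(a)} If $F$ is closed and a model function $g$ is nonnegative on
$F$, then $\{\Bw\in F\mid g(\Bw)=0\}$ is closed. In particular,
forbidding some categories to some raters defines a closed set.

{\rm(b)} $d(k,q)$ is nondecreasing in $k$ and in $q$.

{\rm(c)} If $F$ is closed and the moves supported on $F$ are the integer
multiples of $\Bz\ne0$, then $\Bz$ is indispensable.
\end{lemma}

\begin{proof}
(a) The sum $\sum_{\Bw} g(\Bw)x(\Bw)$ is constant on each fiber. For the
second statement let $g$ count the raters who use a forbidden category.

(b) Forbid a new category to all raters, or allow a new rater only
category 1. The new rater adds $n_1(\Bw)$ to $s(\Bw)$, and the total of
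$n_1$ is determined by the margins. So in both cases the fibers supported
on the closed set are the fibers of the smaller model.

(c) The fiber of $\Bz^+$ consists of the nonnegative arrays
$\Bz^+-t\Bz$, $t\in\mathbb Z$. These are $\Bz^+$ and $\Bz^-$.
\end{proof}

For upper bounds we use the following two facts.

\begin{lemma}\label{lem:induction}
Suppose that for each $N>D$, every fiber with $N$ subjects is connected
by moves of degree less than $N$. Then $d(k,q)\le D$.
\end{lemma}

\begin{proof}
Use induction on $N$. The two parts of a move of degree less than $N$
lie in a fiber with fewer subjects, so they are joined by moves of degree
at most $D$.
\end{proof}

\begin{lemma}\label{lem:steinitz}
A finite family of vectors in $\{-\Delta,\dots,\Delta\}^m$ with sum zero
can be partitioned into subfamilies with sum zero, each with at most
$(2m\Delta+1)^m$ members.
\end{lemma}

\begin{proof}
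By the Steinitz lemma \citep{GS}, the family can be ordered so that all
partial sums have maximum norm at most $m\Delta$. If it has more than
$(2m\Delta+1)^m$ members, two of the nonempty partial sums coincide.
This splits it into two smaller families with sum zero, and we repeat.
\end{proof}

We finish with the lopsided local lemma of \citet{erdos-spencer}. The
form below follows from the general one \citep[Chapter 5]{alon-spencer}
by giving each event $Q$ the weight $2P(Q)$. For a family $\mathcal S$ of
events, let $\Omega_{\mathcal S}$ be the event that none of them occurs.

\begin{lemma}\label{lem:lll}
Consider finitely many events with a symmetric and reflexive relation of
being neighbors. Suppose that for each event $Q$ the probabilities of its
neighbors sum to at most $1/4$, and that
$P(Q\cap\Omega_{\mathcal S})\le P(Q)P(\Omega_{\mathcal S})$ for every
family $\mathcal S$ of non-neighbors of $Q$. Then with positive
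probability none of the events occurs.
\end{lemma}

\section{Indispensable moves of large degree}
\label{sec:lower}

Both of our constructions use the same set of points
$(\xi,\eta)\in\mathbb Z^2$. By a {\em line} of direction 1, 2 or 3 we
mean a set on which $\xi$, $\eta$ or $\xi+\eta$, respectively, takes a
given value. An integer function on a finite set of points is
{\em balanced} if it sums to zero on every line.

Fix $L\ge1$. Put $u_i=1$ for odd $i$ and $u_i=3$ for even $i$. A
{\em segment} is a quadruple $(i,j,\epsilon,\beta)$ from the following
list.
\[
\begin{array}{l|l}
(i,j) & (\epsilon,\beta)\\ \hline
(1,0)\ \text{and}\ (L,L) & (0,0),\ (1,0)\\
(j,j),\ 1\le j<L & (0,0),\ (0,u_j),\ (1,u_{j+1}),\ (1,u_j+u_{j+1})\\
(j+1,j),\ 1\le j<L & (0,0),\ (1,2u_j)
\end{array}
\]
In every case $\beta+u_i\le7$. The {\em head} and the {\em tail} of the
segment are the points
\[
(22i+11\epsilon,\ 22j+\beta+u_i)\quad\text{and}\quad
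(22i+11\epsilon+u_i,\ 22j+\beta).
\]
Let $T$ be the set of all heads and tails, so that $|T|=12L-4$. Let
$T_1,T_2,T_3$ be the sets of values of $\xi,\eta,\xi+\eta$ on $T$, and
write $\bar\xi=\lfloor\xi/22\rfloor$. The case $L=2$ is displayed in
Example \ref{ex:T}.

\begin{lemma}\label{lem:T}
{\rm(a)} If $\xi\in T_1$ and $\eta\in T_2$, then
$\overline{\xi+\eta}=\bar\xi+\bar\eta$. Moreover
\[
T=\{(\xi,\eta)\mid \xi\in T_1,\ \eta\in T_2,\ \xi+\eta\in T_3,\
\bar\xi-\bar\eta\in\{0,1\}\}.
\]
{\rm(b)} The balanced functions on $T$ are the integer multiples of one
function, whose positive values sum to $2^{L+2}-4\ge2^{L+1}$.
\end{lemma}

\begin{proof}
(a) Let $\xi\in T_1$, $\eta\in T_2$, $i=\bar\xi$ and $j=\bar\eta$. Then
$\xi-22i\in\{11\epsilon,11\epsilon+u_i\}$ for some $\epsilon\in\{0,1\}$,
and $0\le\eta-22j\le7$. Hence
\[
11\epsilon\le\xi+\eta-22(i+j)\le11\epsilon+10 .
\]
This gives the first statement, and shows that $\xi+\eta$ determines
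$i+j$ and $\epsilon$. If $i-j\in\{0,1\}$, it determines $i$ and $j$ as
well. If also $\xi+\eta\in T_3$, then a segment with this value of
$\xi+\eta$ has the same $i,j,\epsilon$, and so $(\xi,\eta)$ is its head
or its tail. The reverse inclusion is clear.

(b) A line of direction 3 that meets $T$ contains exactly the two points
of one segment. So we must give each segment a value $t$, placing $t$ at
its head and $-t$ at its tail.

Fix $j$ and regard a segment $(i,j,\epsilon,\beta)$ as an arc from $\beta$
to $\beta+u_i$ with flow $t$. The lines of direction 2 require the flow
to be conserved. For $j=0$ and $j=L$ there are two parallel arcs. For
$1\le j<L$, with $u=u_j$ and $u'=u_{j+1}$, the arcs form the two paths
\[
0\to u\to 2u\to 2u+u',\qquad 0\to u'\to u+u'\to 2u+u',
\]
which meet only at their ends. In all cases conservation says that
$t=(-1)^{\epsilon+i-j}\tau_j$ for an integer $\tau_j$.

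A line of direction 1 that meets $T$ contains either the heads or the
tails of all segments with given $i$ and $\epsilon$. These lines
therefore require
\[
\tau_{i-1}=2\tau_i\quad(1\le i<L),\qquad \tau_{L-1}=\tau_L .
\]
The solutions are the multiples of the one with $\tau_L=1$. Its positive
values sum to $2\cdot2^{L-1}+6(2^{L-1}-1)+2=2^{L+2}-4$.
\end{proof}

We can now state our lower bounds.

\begin{theorem}\label{thm:lower}
{\rm(a)} If $k\ge264$ and $q\ge3$, then
$\log_2 d(k,q)\ge\lfloor k/132\rfloor$.

{\rm(b)} If $k\ge38$ and $q\ge44$, then with $\ell=\lfloor k/2\rfloor-18$,
\[
\log_2 d(k,q)\ge\min\left\{\frac q{44},\ \binom{2\ell}{\ell}\right\}.
\]
\end{theorem}

\begin{proof}
We construct an indispensable move of degree at least $2^{L+1}$ in each
of the two cases below. By Lemma \ref{lem:closed}(b), part (a) follows
from Case 1 with $L=\lfloor k/132\rfloor-1$, and part (b) follows from
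Case 2 with $L=\min\{\lfloor q/44\rfloor,\binom{2\ell}\ell-1\}$.

\medskip\noindent
{\bf Case 1} ($k=132(L+1)$, $q=3$):
Divide the raters into three ordered groups $G_1,G_2,G_3$ of size
$m=44(L+1)$. Allow the raters of $G_p$ only the categories $p$ and $p+1$,
with indices modulo 3. On this closed set let $r_p$ be the number of
raters of $G_p$ who choose $p$. Then $n_p=m+r_p-r_{p-1}$, and
\begin{equation}\label{eq:squares}
2s+k=\sum_p n_p^2=3m^2+3\sum_p r_p^2-\Bigl(\sum_p r_p\Bigr)^2 .
\end{equation}
Let $\sigma_p$ be the sum of $2j-1$ over the positions $j\in[m]$ of the
raters of $G_p$ who choose $p$. Then $\sigma_p\ge r_p^2$, with equality
exactly when these are the first $r_p$ raters of $G_p$. Both $r_p$ and
$\sigma_p$ have the form $\sum_a f_a(w_a)$. By (\ref{eq:squares}), the
nonnegative function
\[
g=3\sum_p(\sigma_p-r_p^2)+\Bigl(\sum_p r_p-m\Bigr)^2
\]
equals $-2s$ plus a function of that form. Hence its zero set $F$ is
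closed.

The cells of $F$ correspond to the points $(\xi,\eta)=(r_1,r_2)$ with
$\xi,\eta\ge0$ and $r_3=m-\xi-\eta\ge0$. On $F$ the $j$th rater of $G_p$
chooses $p$ exactly when $r_p\ge j$. Also $g=0$ shows that the margins
determine $x_S$. Therefore the moves supported on $F$ are the balanced
functions, and every function $f_1(\xi)+f_2(\eta)+f_3(\xi+\eta)$ is the
restriction of a model function.

We have $T\subset F$. By Lemma \ref{lem:closed}(a), the conditions
$\xi\in T_1$, $\eta\in T_2$, $\xi+\eta\in T_3$ define a closed subset of
$F$. On this subset Lemma \ref{lem:T}(a) gives
\[
(2\bar\xi^{\,2}-\bar\xi)+(2\bar\eta^{\,2}+\bar\eta)
-\bigl(\overline{\xi+\eta}\bigr)^2
=(\bar\xi-\bar\eta)(\bar\xi-\bar\eta-1)\ge0,
\]
with equality exactly on $T$. So $T$ is closed, and Lemmas \ref{lem:T}(b)
and \ref{lem:closed}(c) give the required move.

\medskip\noindent
{\bf Case 2} ($k=2\ell+36$, $q=44L$, $1\le L<\binom{2\ell}\ell$):
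Here we consider only lines that meet $T$. Give the three lines through
$(\xi,\eta)\in T$ the {\em levels} $\bar\xi,\bar\eta,\bar\eta$, in the
order of their directions. This is well defined by the proof of Lemma
\ref{lem:T}(a). There are at most $16L$ lines, the levels lie in
$\{0,\dots,L\}$, and each level has at most $4+6+6=16$ lines.

The raters are an anchor $o$, three raters $\rho_1,\rho_2,\rho_3$
(indices modulo 3), 32 name raters and $2\ell$ address raters. Assign to
each line $\lambda$ a name rater $\nu(\lambda)$, so that distinct lines
whose levels differ by at most one get different names. Choose distinct
$\ell$-sets $P_0,\dots,P_L$ of address raters with
$|P_{j-1}\cap P_j|=\ell-1$. This is possible because the revolving door
order lists all $\ell$-subsets in such a way
\citep[Chapter 3]{nijenhuis-wilf}.

For a line $\lambda$ of direction $p$ and level $j$, put
\[
B(\lambda,\epsilon)=\{o,\ \rho_{p+\epsilon},\ \nu(\lambda)\}\cup P_j,
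\qquad\epsilon=0,1 .
\]
These sets are distinct and have size $\ell+3$. Let $\mathcal V$ be their
family. For $\pi\in T$ let $U_\pi$ and $I_\pi$ be the union and the
intersection of the six sets $B(\lambda,\epsilon)$ with $\pi\in\lambda$.
Then $|U_\pi|\le\ell+8$.

For each $B\in\mathcal V$ take a category $c_B$, allowed only to the
$\ell+33$ raters outside $B$. For each $\pi\in T$ take a category
$c_\pi$, allowed only to the raters in $U_\pi$. This uses at most
$32L+12L=q$ categories, and we forbid the others.

On the resulting closed set every $n_c$ is at most $\ell+33$. Hence
$(n_c)$ is majorized by $(\ell+33,\ell+3,0,\dots,0)$, and strict convexity
gives
\[
s\le\binom{\ell+33}2+\binom{\ell+3}2,
\]
with equality exactly when the nonzero $n_c$ are $\ell+33$ and $\ell+3$.
In that case the larger group of raters is the complement of some
$B\in\mathcal V$ and chooses $c_B$. The smaller group is $B$. It contains
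$o$, who is allowed no category $c_{B'}$, so it chooses some $c_\pi$ with
$B\subset U_\pi$. Denote this cell by $(B,\pi)$. The cells of this form
make up a closed set. At $(B,\pi)$ the model function
\[
\sum_{\pi'\in T}\ \sum_{a\in I_{\pi'}}
\bigl(\delta_{w_o c_{\pi'}}-\delta_{w_a c_{\pi'}}\bigr)
\]
takes the value $|I_\pi\setminus B|\ge0$. Therefore
\[
F=\{(B,\pi)\mid I_\pi\subset B\subset U_\pi\}
\]
is closed.

Suppose that $(B(\lambda,\epsilon),\pi)\in F$, where $\pi=(\xi,\eta)$.
The address raters in $B(\lambda,\epsilon)$ form an $\ell$-set between
$P_{\bar\xi}\cap P_{\bar\eta}$ and $P_{\bar\xi}\cup P_{\bar\eta}$. So the
level of $\lambda$ is $\bar\xi$ or $\bar\eta$. Also $\lambda$ has the name
of a line through $\pi$, and hence it is that line. Thus $F$ consists
exactly of the cells $(B(\lambda,\epsilon),\pi)$ with $\pi\in\lambda$.

Let $z(\lambda,\epsilon,\pi)$ be an integer array on $F$. As $s$ is
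constant on $F$, it is a move exactly when its margins vanish. Let
$\lambda_p$ be the line of direction $p$ through $\pi$. The margins of
$c_\pi$ for the raters $\nu(\lambda_p)$ and $\rho_p$ are
\[
z(\lambda_p,0,\pi)+z(\lambda_p,1,\pi)\quad\text{and}\quad
z(\lambda_p,0,\pi)+z(\lambda_{p-1},1,\pi).
\]
They vanish exactly when $z(\lambda,\epsilon,\pi)=(-1)^\epsilon y(\pi)$
for an integer function $y$ on $T$. The other margins of $c_\pi$ then
vanish too. The margins of $c_{B(\lambda,\epsilon)}$ vanish exactly when
$y$ sums to zero on $\lambda$. So the moves supported on $F$ correspond
to the balanced functions $y$ on $T$, and the degree of a move is
$3\sum_\pi|y(\pi)|$. Lemmas \ref{lem:T}(b) and \ref{lem:closed}(c) again
give the required move.
\end{proof}

\section{Upper bounds on the Markov degree}
\label{sec:upper}

The ratings of a subject partition the raters into groups who agree. A
{\em slot} is a subject together with one of its groups $B\subset[k]$,
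and $B$ is the {\em shape} of the slot. Each slot carries a {\em label},
which shows the category chosen by the group. Labels are regarded as
distinct objects even when they show the same category.

Permuting labels among slots of the same shape preserves the margins. We
call such a relabeling {\em proper} if afterwards the slots of each
subject still show distinct categories. A proper relabeling keeps the
partition of each subject, and so it stays in the fiber.

The difficulty is to keep relabelings proper without tracking all $q$
categories. Put $K=64k$. For $E\subset[q]$ and $\chi:[q]\to[K]$, we call
$\chi(c)$ the {\em class} of $c$. We say that $(E,\chi)$ {\em separates}
a table if, within each subject, the categories outside $E$ have distinct
classes.

\begin{lemma}\label{lem:separate}
Every table has a proper relabeling which is separated by some $(E,\chi)$
with $|E|\le K^22^k$.
\end{lemma}

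\begin{proof}
We select some slots, then choose $\chi$, and finally permute the labels
of the selected slots at random.

\medskip\noindent
{\bf Step 1} (mobile slots):
For each shape $B$, put into $E$ the $K^2$ categories that occur most
often in slots of shape $B$, breaking ties arbitrarily. If at most $K^2$
categories occur there, put all of them into $E$ and set $M_B=\emptyset$.

For any other shape $B$, let $f\ge1$ be the frequency of its $K^2$th
category. Take $f$ slots of shape $B$ for each of its $K^2$ most frequent
categories, and all slots of shape $B$ with other categories. This gives
$r\ge K^2f$ slots in $r$ distinct subjects, and no category occupies more
than $f$ of them. Call a category {\em heavy} for $B$ if it occurs, in any
slot, in more than $r/32$ of these subjects. At most $32k$ categories are
heavy. Discard the slots whose category is heavy and lies in $E$, and let
$M_B$ be the remaining set. Then $|M_B|\ge r-32kf\ge r/2$.

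Call the slots in the sets $M_B$ {\em mobile}, and all others
{\em frozen}. By construction:
\begin{enumerate}
\item[(i)] the category of a frozen slot lies in $E$;
\item[(ii)] each category occupies at most a fraction $2/K^2$ of $M_B$;
\item[(iii)] a category occurring in $M_B$ occupies a frozen slot in at
most $|M_B|/16$ of the subjects that have a slot in $M_B$.
\end{enumerate}
For (iii), such a category either lies outside $E$, so that (i) applies,
or is not heavy for $B$.

\medskip\noindent
{\bf Step 2} (classes):
Choose the values $\chi(c)$ independently and uniformly. Fix a nonempty
$M_B$ and a class, and let $Y$ be $K^2/2$ times the fraction of $M_B$ in
that class. By (ii), $Y$ is a sum of independent variables in $[0,1]$, and
its mean is $K/2$. The Chernoff bound gives $P(Y\ge K)\le e^{-K/6}$. Since
$2^kKe^{-K/6}<1$, we can fix $\chi$ so that
\begin{enumerate}
\item[(iv)] each class occupies at most a fraction $2/K$ of each $M_B$.
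\end{enumerate}

\noindent
{\bf Step 3} (permutation):
Permute the labels in each $M_B$ uniformly and independently. We define
two kinds of bad events. In the first, a given mobile slot receives a
given label whose category is that of a frozen slot of the same subject.
In the second, two given mobile slots of one subject receive two given
labels of the same class. The slots of a subject have different shapes,
so these events have probabilities $1/|M_B|$ and $1/(|M_B||M_{B'}|)$,
where $B$ and $B'$ are the shapes involved. Two events are neighbors if
they share a slot or a label.

By (iv), the events involving a given slot have total probability at most
$2k/K=1/32$. By (iii) and (iv), those involving a given label have total
probability at most $1/16+2k/K=3/32$. So the neighbors of an event have
total probability at most $2(1/32+3/32)=1/4$.

We check the other hypothesis of Lemma \ref{lem:lll} by the switching
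argument of \citet{erdos-spencer}. Let $\mathcal S$ be a family of
non-neighbors of $Q$, and take an outcome in $Q\cap\Omega_{\mathcal S}$.
For each slot of $Q$, choose a mobile slot of the same shape, possibly
itself, and exchange the two labels. There are $1/P(Q)$ choices. Every new
assignment of a label to a slot involves a slot or a label of $Q$, so the
new outcome lies in $\Omega_{\mathcal S}$. The positions of the labels of
$Q$ in the new outcome determine the choices, and hence the old outcome.
Therefore $|Q\cap\Omega_{\mathcal S}|/P(Q)\le|\Omega_{\mathcal S}|$.

By Lemma \ref{lem:lll} some outcome avoids all bad events. It is a proper
relabeling, and by (i) it is separated by $(E,\chi)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $k,q\ge2$,
\[
d(k,q)\le (k^3q)^{kq+1}\qquad\text{and}\qquad
d(k,q)\le 2^{\,C\,2^kk^4\log k}.
\]
\end{theorem}

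The first bound is routine. For the second we apply Lemma
\ref{lem:steinitz} at two levels, as \citet{EHK} do for $n$-fold integer
programs. Lemma \ref{lem:separate} is what makes this possible with
$O(k^32^k)$ coordinates.

\begin{proof}
Let $\Bx$ and $\By$ lie in one fiber. Take the columns of $A$ for the
subjects of $\Bx$, and the negatives of the columns for the subjects of
$\By$. Lemma \ref{lem:steinitz}, with $m=kq+1$ and $\Delta=\binom k2$,
splits $\Bx$ and $\By$ into corresponding pieces with equal sufficient
statistics. We replace the pieces one at a time. Since
$2m\Delta+1\le k^3q$, the first bound follows.

For the second bound put
\[
\Delta=(2k+1)^k,\qquad m=2k(K^22^k+k)+1+2K2^k,\qquad D=(2m\Delta+1)^m .
\]
Then $\log D=O(2^kk^4\log k)$. Suppose that $\Bx$ and $\By$ have $N>D$
subjects. By Lemma \ref{lem:induction} it is enough to connect them by
moves of degree less than $N$.

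Set one subject of $\Bx$ aside and apply Lemma \ref{lem:separate} to the
rest. This is a move of degree less than $N$. Do the same for $\By$. Let
$E$ consist of the two sets given by the lemma and the categories of the
two subjects set aside. We may now assume that $\Bx$ is separated by
$(E,\chi)$ and $\By$ by $(E,\chi')$, where $|E|\le2(K^22^k+k)$.

A {\em pool} of $\Bx$ is the set of its slots with a given shape whose
categories lie outside $E$ and have a given class under $\chi$. Pools of
$\By$ are defined with $\chi'$. There are at most $2K2^k$ pools in all.
Exchanging two labels within a pool is a proper relabeling, preserves
separation, and is a move of degree at most two. So we are free to
permute the labels within each pool.

Let $c\notin E$. To a label of category $c$ in a slot of shape $B$ assign
the indicator vector $1_B\in\mathbb Z^k$ if it belongs to $\Bx$, and
$-1_B$ if it belongs to $\By$. These vectors sum to zero, because the
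margins agree. By Lemma \ref{lem:steinitz} the labels of category $c$
split into {\em bundles} of size at most $\Delta$, each contributing
equally to the margins of $\Bx$ and of $\By$.

Next we form vectors with one coordinate for each $(a,c)\in[k]\times E$,
one for the agreement, and one for each pool. Put
$\phi(\Bw)=(\delta_{w_ac})_{a\in[k],\,c\in E}$. We take the following
vector for each subject and each bundle.
\[
\begin{array}{l|ccc}
 & [k]\times E & \text{agreement} & \text{a pool}\\ \hline
\text{subject $\Bw$ of $\Bx$} & \phi(\Bw) & s(\Bw) &
 \text{number of its slots in the pool}\\
\text{subject $\Bw$ of $\By$} & -\phi(\Bw) & -s(\Bw) &
 \text{number of its slots in the pool}\\
\text{bundle} & 0 & 0 & -(\text{number of its labels in the pool})
\end{array}
\]
There are at most $m$ coordinates, all entries are at most $\Delta$ in
absolute value, and the vectors sum to zero. By Lemma \ref{lem:steinitz}
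we can choose at most $D$ subjects and bundles, including a subject of
$\Bx$, whose vectors sum to zero.

In each pool the chosen subjects have as many slots as the chosen bundles
have labels. Permute the labels within the pools so that these slots
receive exactly these labels. The tables become $\Bu+\Bx^\circ$ and
$\Bv+\By^\circ$, where $\Bu$ and $\Bv$ consist of the chosen subjects.
The permutations do not change $\phi$ or $s$, so $\Bu$ and $\Bv$ have the
same total agreement and the same margins for the categories in $E$.
Their labels outside $E$ form a union of bundles, so their other margins
agree as well. Hence $A\Bu=A\Bv$, and
\[
\Bu+\Bx^\circ\ \longrightarrow\ \Bv+\Bx^\circ\ \longrightarrow\
\Bv+\By^\circ
\]
are moves of degree at most $D$ and at most $N-1$, respectively.
\end{proof}

The binomial coefficient in Theorem \ref{thm:lower}(b) has order
$2^k/\sqrt k$. So the two theorems give the bounds displayed in the
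introduction, and also the following.

\begin{corollary}
Let $k\to\infty$. For each fixed $q\ge3$ we have
$d(k,q)=2^{k^{1+o(1)}}$. Uniformly in $q\ge3$ we have
\[
\log_2\log_2 d(k,q)=\min\{\log_2q,\ k\}+O(\log k).
\]
\end{corollary}

\section{The case of two categories}
\label{sec:two}

In this section we show that exponential growth needs three categories.
Let $q=2$, and identify a cell with the set $X$ of raters who choose
category 1. Then $s=\binom k2-|X|(k-|X|)$. Given the margins, fixing $x_S$
is the same as fixing the {\em score} $e(\Bx)=\sum_X x(X)\binom{|X|}2$.

A {\em transfer} from a subject $X$ to a subject $Y$ moves one element of
$X\setminus Y$ into $Y$. It preserves the margins and changes the score
by $|Y|-|X|+1$. An {\em interchange} exchanges an element of
$X\setminus Y$ with one of $Y\setminus X$. By the theorem of
\citet{ryser}, tables with the same margins and the same multiset of
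sizes $|X|$ are connected by interchanges.

The {\em distance} between two tables with $N$ subjects is the number of
subjects that must be replaced to turn one into the other. Among the
tables with the margins of $\Bx$ there is exactly one, $\Bx^*$, whose
subjects are nested. They are $\{a\mid x_a(1)\ge j\}$, $j=1,\dots,N$. Let
$h(\Bx)$ be the distance from $\Bx$ to $\Bx^*$.

\begin{lemma}\label{lem:raise}
{\rm(a)} If $h(\Bx)\ge k$, then the score can be raised by exactly one,
keeping the margins and changing at most three subjects.

{\rm(b)} Deleting one subject lowers $h$ by at most $k+1$.

{\rm(c)} If $h(\Bx)>0$, then some transfer raises the score by an amount
between $1$ and $k$ and does not increase $h$. In particular $\Bx^*$ has
the largest score for its margins.
\end{lemma}

\begin{proof}
(a) A transfer between two different sets of equal size raises the score
by one. (On the sizes this is the chip-firing step of \citet{ALSSTW}.)
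If a set occurs twice and is incomparable with a subject $Y$, then an
interchange of one copy with $Y$ produces two different sets of equal
size, and we transfer between them.

Suppose that neither is possible. Call a subject crossing if it is
incomparable with some other subject. Each crossing subject is then the
only subject of its size, so there are at most $k-1$ of them. Replace
them by the nested sets with the same margins. The new sets are unions of
intersections of the old ones, so they are comparable with every
non-crossing subject. The result is $\Bx^*$, and $h(\Bx)\le k-1$.

(b) Let $\Bx^\circ$ be $\Bx$ with one subject deleted. By the formula for
the nested table, $\Bx^*$ arises from $(\Bx^\circ)^*$ by appending an
empty set and changing at most $k$ subjects. So
$h(\Bx)\le h(\Bx^\circ)+1+k$.

(c) The tables $(\Bx-\Bx^*)^+$ and $(\Bx-\Bx^*)^-$ are different and have
equal margins. The second is nested, so the first has incomparable
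subjects $X,Y$ with $|X|\le|Y|$. Transfer from $X$ to $Y$.
\end{proof}

\begin{theorem}\label{thm:two}
For $k\ge9$ we have $\frac12\sqrt k-1\le d(k,2)\le20k+22$.
\end{theorem}

\begin{proof}
{\bf Lower bound.}
First let $k=n^2+n+1$ with $n\ge2$. Let $\Bx$ consist of $n$ copies each
of $\{1\}$ and its complement. Let $\By$ consist of a set of size $n+1$,
its complement, and $n-1$ copies each of $\emptyset$ and $[k]$. In both
tables all margins equal $n$, and there are $2n^2(n+1)$ disagreeing
pairs. So they lie in one fiber.

On a path from $\Bx$ to $\By$ consider the first move that creates a
subject of size other than $1$ or $k-1$. Let $D$ be its degree, and let
$b_1,\dots,b_D$ be the values of $\min(|X|,k-|X|)$ for the subjects it
creates. They are not all equal to one, and
\[
\sum_j b_j(k-b_j)=D(k-1).
\]
We have $b(k-b)\le b(k-1)$, with equality only for $b\le1$, so
$\sum_j b_j\ge D+1$. We also have $b_j(k-b_j)\ge b_jk/2$, so
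$\sum_j b_j\le2D$. Hence
\[
4D^2\ge\sum_jb_j^2=k\sum_jb_j-D(k-1)\ge k+D,
\]
and $D>n/2$. For general $k\ge9$ take $n=\lfloor\sqrt k\rfloor-1$ and use
Lemma \ref{lem:closed}(b).

\medskip\noindent
{\bf Upper bound.}
Let $\Bx,\By$ lie in a fiber with score $e_0$. We claim that moves of
degree at most $6k+6$ connect $\Bx$ either to $\By$ or to a table of the
fiber with $h\le10k+11$. The same then holds with $\Bx$ and $\By$
exchanged. This proves the bound, because two tables of the fiber with
$h\le10k+11$ differ by a move of degree at most $20k+22$.

Form a graph on the tables with the given margins and score at most
$e_0$. Join two tables if their distance is at most 6 and their scores
differ by at most $k$. This graph is connected. Indeed, transfers from
larger to smaller subjects lower the score until all sizes differ by at
most one, and then Ryser's theorem applies.

Let $Z$ be the set of vertices with $h\le7k+11$. We may assume
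$\Bx\notin Z$. Consider the walks that start at $\Bx$ and end on their
first visit to $Z\cup\{\By\}$. All their vertices have $h\ge7k+6$. Choose
such a walk whose least score $\theta$ is as large as possible and,
subject to this, which visits score $\theta$ as few times as possible.

Suppose that $\theta<e_0-k$, and let $\Bv$ be a vertex of the walk with
score $\theta$. It is neither $\Bx$ nor $\By$. Let $\Bv_1$ and $\Bv_2$ be
the vertices before and after it. If $\Bv$ is the last vertex, then
$\Bv\in Z$ and $h(\Bv)>0$, and we first append a vertex $\Bv_2\in Z$ of
higher score given by Lemma \ref{lem:raise}(c). For $i=1,2$, Lemma
\ref{lem:raise}(b) shows that the table of subjects common to $\Bv$ and
$\Bv_i$ has $h\ge7k+6-6(k+1)=k$. Let $\Bz_i$ be the change of that table
given by Lemma \ref{lem:raise}(a). Replace $\Bv_1,\Bv,\Bv_2$ by
\[
\Bv_1,\quad\Bv_1+\Bz_1,\quad\Bv+\Bz_1,\quad\Bv+\Bz_2,\quad
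\Bv_2+\Bz_2,\quad\Bv_2 .
\]
The four new tables have scores between $\theta+1$ and
$\theta+k+1\le e_0$, and consecutive tables are adjacent. Stopping the new
walk on its first visit to $Z\cup\{\By\}$ contradicts our choice. Hence
$\theta\ge e_0-k$.

Now raise each vertex of the walk to score $e_0$ by at most $k$
applications of Lemma \ref{lem:raise}(a). This changes at most $3k$
subjects, so $h\ge k$ holds throughout. We obtain tables of the fiber at
consecutive distances at most $6k+6$. The first is $\Bx$, and the last
is $\By$ or has $h\le10k+11$.
\end{proof}

\section{Numerical examples}
\label{sec:examples}

The following two examples can be checked by hand.

\begin{example}\label{ex:T}
Table \ref{tab:T} shows the set $T$ for $L=2$, together with the balanced
function of Lemma \ref{lem:T}(b). The entries sum to zero in each row, in
each column and for each value of $\xi+\eta$. The positive entries sum to
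12. Each further unit of $L$ doubles the largest entry.
\begin{table}[ht]
\centering
\caption{The generating balanced function for $L=2$}\label{tab:T}
\medskip
$\begin{array}{c|rr|rrrrrr|rr}
\xi\backslash\eta & 0&1&22&23&24&25&26&27&44&47\\ \hline
22&  &-2&  &+1&+1&  &  &  &  &  \\
23&+2&  &-1&-1&  &  &  &  &  &  \\
33&  &+2&  &  &  &  &-1&-1&  &  \\
34&-2&  &  &  &  &+1&+1&  &  &  \\ \hline
44&  &  &  &  &  &-1&  &  &  &+1\\
47&  &  &+1&  &  &  &  &  &-1&  \\
55&  &  &  &  &  &  &  &+1&  &-1\\
58&  &  &  &  &-1&  &  &  &+1&
\end{array}$
\end{table}
\end{example}

\begin{example}
Let 31 raters give binary ratings to 10 subjects, each rater using each
category five times. In one table the first rater disagrees with all the
others on every subject. In another, eight subjects are rated unanimously
and two are split 6 to 25, in complementary ways. Both tables have 300
disagreeing pairs.

A subject contributes $0,30,58,84,108$ or at least 130 disagreeing pairs.
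None of $30,60,90,120$ is a sum of these numbers with a nonzero term
other than 30. So under moves of degree at most four, every subject of
the first table keeps exactly one dissenting rater, and the second table
is never reached. Thus the bound four fails even in a fiber with all
margins positive.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that for the pairwise agreement model (\ref{eq:model}) the
Markov degree is at most linear in the number of raters for two
categories, $2^{k^{1+o(1)}}$ for any fixed larger number of categories,
and doubly exponential when the number of categories is unrestricted.

The last statement does not depend on all pairs sharing one parameter.
Suppose that we add to the model at most $2^k$ statistics with values 0
and 1, each depending only on the partition of the raters. Examples are
one agreement parameter for each pair, or for each subset, of raters.
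Proper relabelings preserve these statistics, so the second bound of
Theorem \ref{thm:upper} holds after adding $2^k$ coordinates to its
proof. In Case 2 of Theorem \ref{thm:lower} the set $F$ remains closed,
and the moves on $F$ preserve the number of subjects with each partition.
So Theorem \ref{thm:lower}(b) holds as well.

Several gaps remain. For two categories we do not know the order of growth
between $\sqrt k$ and $k$. When $q$ is a power of $k$, our bounds on
$\log d(k,q)$ have orders $\max(k,q)$ and $kq\log k$. The fibers in
Theorem \ref{thm:lower} have zero margins, and much smaller moves may
suffice when all margins are large. Finally, we have not optimized the
constants, and an explicit minimal Markov basis for three raters would be
useful in applications.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{alon-spencer}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

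\bibitem[Anderson et~al.(1989)]{ALSSTW}
R.~Anderson, L.~Lov\'asz, P.~Shor, J.~Spencer, \'E.~Tardos, and
S.~Winograd. Disks, balls, and walls: analysis of a combinatorial game.
\emph{Amer. Math. Monthly}, 96:481--493, 1989.

\bibitem[Bocci and Rapallo(2018)]{bocci-rapallo}
C.~Bocci and F.~Rapallo. Algebra and geometry of tensors for modeling
rater agreement data, 2018. arXiv:1802.08175.

\bibitem[Conger(1980)]{conger}
A.~J. Conger. Integration and generalization of kappas for multiple
raters. \emph{Psychological Bulletin}, 88:322--328, 1980.

\bibitem[De~Loera and Onn(2006)]{DLO}
J.~A. De~Loera and S.~Onn. Markov bases of three-way tables are
arbitrarily complicated. \emph{J. Symbolic Comput.}, 41:173--181, 2006.

\bibitem[Develin and Sullivant(2003)]{develin-sullivant}
M.~Develin and S.~Sullivant. Markov bases of binary graph models.
\emph{Ann. Comb.}, 7:441--466, 2003.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
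P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from
conditional distributions. \emph{Ann. Statist.}, 26:363--397, 1998.

\bibitem[Draisma et~al.(2015)]{DEKL}
J.~Draisma, R.~H. Eggermont, R.~Krone, and A.~Leykin. Noetherianity for
infinite-dimensional toric varieties. \emph{Algebra Number Theory},
9:1857--1880, 2015. arXiv:1306.0828.

\bibitem[Eisenbrand et~al.(2018)]{EHK}
F.~Eisenbrand, C.~Hunkenschr\"oder, and K.-M. Klein. Faster algorithms
for integer programs with block structure. In \emph{Proceedings of ICALP
2018}, LIPIcs 107, 2018.

\bibitem[Erd\H{o}s and Spencer(1991)]{erdos-spencer}
P.~Erd\H{o}s and J.~Spencer. Lopsided Lov\'asz local lemma and Latin
transversals. \emph{Discrete Appl. Math.}, 30:151--154, 1991.

\bibitem[Fleiss(1971)]{fleiss}
J.~L. Fleiss. Measuring nominal scale agreement among many raters.
\emph{Psychological Bulletin}, 76:378--382, 1971.

\bibitem[Geiger et~al.(2006)]{GMS}
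D.~Geiger, C.~Meek, and B.~Sturmfels. On the toric algebra of graphical
models. \emph{Ann. Statist.}, 34:1463--1492, 2006.

\bibitem[Grinberg and Sevast'yanov(1980)]{GS}
V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant.
\emph{Funct. Anal. Appl.}, 14:125--126, 1980.

\bibitem[Hara et~al.(2009)]{HTY}
H.~Hara, A.~Takemura, and R.~Yoshida. A Markov basis for conditional test
of common diagonal effect in quasi-independence model for square
contingency tables. \emph{Comput. Statist. Data Anal.}, 53:1006--1014,
2009. arXiv:0802.2603.

\bibitem[Kohl et~al.(2016)]{KLRY}
F.~Kohl, Y.~Li, J.~Rauh, and R.~Yoshida. Semigroups---a computational
approach, 2016. arXiv:1608.03297.

\bibitem[Nijenhuis and Wilf(1978)]{nijenhuis-wilf}
A.~Nijenhuis and H.~S. Wilf. \emph{Combinatorial Algorithms}. Academic
Press, 2nd edition, 1978.

\bibitem[Ogawa and Takemura(2012)]{ogawa-takemura}
M.~Ogawa and A.~Takemura. Markov bases for typical block effect models of
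two-way contingency tables. \emph{J. Multivariate Anal.}, 112:219--229,
2012.

\bibitem[Ohsugi et~al.(2000)]{OHH}
H.~Ohsugi, J.~Herzog, and T.~Hibi. Combinatorial pure subrings.
\emph{Osaka J. Math.}, 37:745--757, 2000.

\bibitem[Rapallo(2020)]{rapallo}
F.~Rapallo. Analysis of the weighted kappa and its maximum with Markov
moves, 2020. arXiv:2010.00232.

\bibitem[Ryser(1957)]{ryser}
H.~J. Ryser. Combinatorial properties of matrices of zeros and ones.
\emph{Canad. J. Math.}, 9:371--377, 1957.

\bibitem[Tanner and Young(1985)]{tanner-young}
M.~A. Tanner and M.~A. Young. Modeling agreement among raters.
\emph{J. Amer. Statist. Assoc.}, 80:175--180, 1985.

\bibitem[Yamaguchi et~al.(2014)]{YOT}
T.~Yamaguchi, M.~Ogawa, and A.~Takemura. Markov degree of the Birkhoff
model. \emph{J. Algebraic Combin.}, 40:293--311, 2014.

\end{thebibliography}
\end{document}
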